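# Spread Side Information Removes Incoherence from Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact recovery guarantees for robust PCA assume that the low rank matrix is incoherent, even when row and column features are given. We show that very weak features can replace this assumption. Call a subspace *$m$-spread* if its vectors obey $\|v\|_1\ge\sqrt m\|v\|_2$. Suppose both feature spaces of an $n\times n$ matrix are $m$-spread, with $m\gtrsim\sqrt{n\log n}$, and entries are corrupted independently at a known fixed rate below $1/2$. We give a polynomial time algorithm that, with high probability, exactly recovers every rational matrix of rank $r\lesssim m/\log^3 n$ that is consistent with the features. The matrix and the nonzero error values may be chosen after the corrupted locations are known.

For generic features of dimension $d=n-q$, the algorithm reaches rank $q/\mathrm{polylog}\,n$ once $q\ge\sqrt n\,\mathrm{polylog}\,n$. This rank is optimal up to logarithmic factors, whereas the standard convex program stops at rank about $q^2/n$. A lower bound for low-degree polynomials gives evidence that the scale $\sqrt n$ is also necessary.

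## 1. Introduction

Robust principal component analysis (robust PCA) asks us to recover a low rank matrix $L_0\in\mathbb R^{n\times n}$ from

$$R=L_0+S_0,$$

where $S_0$ has unknown support and arbitrary magnitudes. Convex programming solves this problem when $L_0$ is incoherent (Chandrasekaran et al., 2011; Candès et al., 2011). Without further information, some such assumption is needed. A matrix with one nonzero entry cannot be told from an error, and the planted clique conjecture obstructs efficient recovery even for some identifiable matrices (Chen, 2015).

Chiang, Hsieh & Dhillon (2016) asked how far side information can help. They assume that the columns and rows of $L_0$ lie in known $d$-dimensional feature spaces. For their convex program, PCPF, they state a guarantee for a small constant fraction of random corruptions and rank

$$r\lesssim \frac{n^2}{\mu_0\mu_1 d\log n\log d},$$

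where $\mu_0$ and $\mu_1$ measure the coherence of $L_0$ and of the features. This bound gives no gain when $d$ is proportional to $n$. It also keeps the assumption that the unknown matrix is incoherent.

In this paper we show that features can remove that assumption, even when $d=n-n^{0.51}$. The useful quantity is the number $q=n-d$ of dimensions that the features exclude. When $q\ll n$, features alone cannot correct a constant fraction of errors, and low rank alone cannot protect a coherent matrix. Together they do both. Our contributions are as follows.

- For $m$-spread features with $m\gtrsim\sqrt{n\log n}$, we recover every feasible rational matrix of rank $r\lesssim m/\log^3n$ in polynomial time. The support of $S_0$ is random with any known fixed density below $1/2$, and its values are adversarial.
- We show that PCPF itself needs no incoherence at rank $r\lesssim m^2/n$. For generic features with $d\le(1-\alpha)n$ and fixed $\alpha>0$, this is linear rank.
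- We prove that no method has such a uniform guarantee beyond rank $O(q)$, and that PCPF has none beyond rank $O(1+q^2/n)$. For $q=n^{1/2-\alpha}$, we give a rank one instance that low-degree polynomials cannot detect.

**Connection to prior work.** Niranjan et al. (2017) and Xue et al. (2018) give fast nonconvex methods for robust PCA with features. They allow adversarial locations, but assume incoherence and tolerate a corruption fraction that decays with the rank. Liu & Li (2014) weaken the dependence on coherence by using a dictionary that is itself of low rank. Another approach is to ignore the rank and use $\ell_1$ regression on the features (Candès & Tao, 2005; Diakonikolas et al., 2021). By dimension counting, features alone correct at most an $O(q/n)$ fraction of entries. To our knowledge, no earlier guarantee covers every feasible low rank matrix at a constant corruption rate when $q=o(n)$.

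Several of our tools come from elsewhere. Recovering most rows first and repairing the rest later follows the matrix completion algorithm of Kelner et al. (2023). Our determinant potential is related to the scaling methods of Tyler (1987), Forster (2002) and Hardt & Moitra (2013). Our acceptance test is a version of the degree test of Kučera (1995), and its analysis uses the sparse basis counting idea of Golovnev et al. (2018). The fact that generic subspaces are spread goes back to Kashin (1977) and Garnaev & Gluskin (1984).

**Organization of the paper.** Section 2 gives the setup, and Section 3 gives the guarantees and the algorithm. Section 4 derives the main theorem from four lemmas. Section 5 states the lower bounds and Section 6 concludes. All remaining proofs are in the Appendix.

## 2. Problem Setup

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm and $\|\cdot\|_*$ for the nuclear norm. The identity matrix is $\mathrm{Id}$. The letters $c,C$ denote positive universal constants, and $n\ge3$.

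### 2.1. Robust PCA with Features

Let $\mathcal X,\mathcal Y\subseteq\mathbb R^n$ be the spaces spanned by the features. A matrix is *feasible* if its columns lie in $\mathcal X$ and its rows lie in $\mathcal Y$. With orthonormal features, PCPF is the program

$$\min_{L\text{ feasible}}\ \|L\|_*+\lambda\|R-L\|_1. \tag{1}$$

For running times, the features and $R$ are given as rational matrices. A *$B$-bit rational* is a fraction whose numerator and denominator have absolute value at most $2^B$, where $B\ge1$.

### 2.2. Assumptions

**Feasibility Condition.** As in Chiang et al. (2016), $L_0$ is feasible and has rank at most $r$, where $r\ge 1$.

**Spread Condition.** For an integer $1\le m\le n$,

$$\|v\|_1\ge\sqrt m\,\|v\|\qquad\text{for all }v\in\mathcal X\cup\mathcal Y. \tag{2}$$

By Cauchy–Schwarz, each such $v\neq0$ has at least $m$ nonzero coordinates, and

$$\|v_F\|_1\le\sqrt{|F|/m}\,\|v\|_1\qquad\text{for all }F\subseteq[n]. \tag{3}$$

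Condition (2) does not make $L_0$ incoherent. Every $d$-dimensional subspace contains a unit vector with a coordinate of size at least $\sqrt{d/n}$. So when $d=n-o(n)$, some feasible rank one matrix has almost all its energy in one entry.

**Corruption Model.** Each position belongs to $\Omega$ independently with probability $\rho<1/2$, and we put $\gamma=1-2\rho$. An adversary then chooses $L_0$ and $S_0$. In Theorem 1 the support of $S_0$ must equal $\Omega$. In Theorem 2 it may be any subset of $\Omega$.

## 3. Main Results and Algorithm

**Theorem 1 (Main result: Exact Recovery without Incoherence).** *Suppose the features obey (2) and*

$$m\ge \frac{6\sqrt{n\log n}}{\gamma},\qquad r\le \frac{c\,\gamma^4m}{\log^3n}. \tag{4}$$

*With probability $1-O(n^{-3})$ over $\Omega$, the following holds. For every $B$, every feasible $L_0$ of rank at most $r$ with $B$-bit rational entries, and every rational $S_0$ with support $\Omega$, Algorithm 1 returns $L_0$. The algorithm is deterministic. It takes $R$, the features, $\rho$, $r$ and $B$ as input, and runs in time polynomial in $B$ and the input length.*

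For generic features, Lemma 5 in the Appendix gives $m$ of order $q/\log(en/q)$. This yields the following corollary.

**Corollary 1 (Generic Features).** *Fix $\rho<1/2$. Let $\mathcal X,\mathcal Y$ be the kernels of uniformly random matrices in $\{\pm1\}^{q\times n}$, where $C_\rho\sqrt n\log^{3/2}n\le q\le n$. With probability $1-O(n^{-3})$ over the features and $\Omega$, the conclusion of Theorem 1 holds for $r\le c_\rho\,q/\log^4n$.*

At smaller ranks, the convex program is already sufficient.

**Theorem 2 (Exact Recovery of PCPF).** *Suppose the features obey (2). There is a universal constant $c_0>0$ such that, with probability $1-O(n^{-3})$, the following holds for $\lambda=c_0/\sqrt n$. For every feasible $L_0$ of rank at most $c\gamma^2m^2/n$ and every $S_0$ supported in $\Omega$, the unique solution of (1) is $L_0$.*

For example, let generic features exclude $q=n^{0.6}$ dimensions. Up to logarithms, Theorem 2 reaches rank $n^{0.2}$ and Theorem 1 reaches rank $n^{0.6}$. Section 5 shows that each exponent is the right one for its method.

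### 3.1. The Recovery Algorithm

The algorithm keeps a set $I$ of unresolved rows and a set $J$ of unresolved columns. Each round resolves more than half of the larger set. We describe a round for rows; a round for columns is its transpose. The parameters are

$$T=16Bn^2,\qquad \varepsilon=2^{-2T},\qquad \theta=\lceil C\sqrt{\log n}\,\rceil .$$

**Algorithm 1: Recovery with spread features**

Start with $I=J=[n]$. While both sets are nonempty, perform steps 1–5, transposed if $|I|<|J|$.

1. For $i\in I$, form $y_i\in\mathbb R^n$. Its $j$-th entry is $R_{ij}$ if $j\in J$, and otherwise is the $i$-th entry of the accepted column $j$.
2. Set $M=\mathrm{Id}$ and $W=\{0\}$.
3. Repeat $T$ times:
   - Get estimates $\hat\ell_{i,t}$ from Algorithm 2 with input $W$.
   - Put $\hat u_{i,t}=M\hat\ell_{i,t}/\|M\hat\ell_{i,t}\|$, or $\hat u_{i,t}=0$ if $\|M\hat\ell_{i,t}\|\le\varepsilon$.
   - Let $P$ project onto the top $r$ eigenvectors of $\sum_{i,t}\hat u_{i,t}\hat u_{i,t}^\top$.
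   - Take an SVD $(\mathrm{Id}-P/2)M=U\,\mathrm{diag}(\sigma_j)\,Z^\top$ with $\sigma_1\le\dots\le\sigma_n$.
   - Set $M=\mathrm{diag}(\min\{1,\sigma_j/\sigma_{4r+1}\})\,Z^\top$. Let $W$ be the span of the first $4r$ columns of $Z$.
4. Run Algorithm 2 once more. Round each coordinate of each estimate to a nearest $B$-bit rational.
5. For each $i\in I$, look for a rounded estimate $\ell'\in\mathcal Y$ with $\mathrm{dist}(\ell',W)\le2^{-T/4}$ that differs from row $i$ of $R$ in at most $\rho n+\sqrt{2n\log n}$ places. If there is one, accept it as row $i$ and remove $i$ from $I$.

When $I$ is empty, stack the accepted rows and replace each column by an $\ell_1$-nearest point of $\mathcal X$. When $J$ is empty, do the transpose. Return the result.

**Algorithm 2: Row estimates relative to a subspace $W$**

Let $W_J=\{w_J:w\in W\}$. For $v\in\mathbb R^n$, let $Kv$ be the component of $v_J$ orthogonal to $W_J$. Set $\Gamma_1=0\in\mathbb R^{J\times J}$. For $t=1,\dots,n^2$:

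1. Put $\Sigma_t=\Gamma_t+\mathrm{Id}/n$.
2. For each $i\in I$, solve
$$\min_{\ell\in\mathcal Y}\ \|y_i-\ell\|_1+\theta\|\Sigma_t^{-1/2}K\ell\| \tag{5}$$
to duality gap $\varepsilon$. This gives $\hat\ell_{i,t}\in\mathcal Y$ and a dual vector $z_{i,t}$ with $z_{i,t}^\top\Sigma_tz_{i,t}\le\theta^2$, such that for all $\ell\in\mathcal Y$,
$$\|y_i-\hat\ell_{i,t}\|_1+\theta\|\Sigma_t^{-1/2}K\hat\ell_{i,t}\|\le\|y_i-\ell\|_1+\langle z_{i,t},K\ell\rangle+\varepsilon. \tag{6}$$
3. Put $G_t=(\theta^2|I|)^{-1}\sum_{i\in I}z_{i,t}z_{i,t}^\top$. Let $\Gamma_{t+1}$ be the Frobenius projection of $\Gamma_t+n^{-2}G_t$ onto $\{\Gamma\succeq0:\operatorname{tr}\Gamma\le1\}$.

Return all the vectors $\hat\ell_{i,t}$.

## 4. The Outline of Proof

We first isolate three properties of $\Omega$. The rest of the proof is deterministic, which is why the guarantee is uniform in $L_0$ and $S_0$. We write $\ell_i$ for row $i$ of $L_0$ and $\Omega_i$ for the corrupted positions in that row. We also put $\xi_{ij}=\mathbf 1[(i,j)\in\Omega]-\rho$.

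### 4.1. Properties of the Support

Call row $i$ of a matrix *deceptive* if its support $D$ satisfies $|D|\ge m$ and $|D\cap\Omega_i|\ge(\rho+\gamma/4)|D|$.

**Lemma 1 (Regularity of the Support).** *With probability $1-O(n^{-3})$, the following statements and their transposes hold.*

*a. For every $i$, $\big||\Omega_i|-\rho n\big|\le\sqrt{2n\log n}$.*

*b. For every $k\le n$ and every $\Delta$ supported on at most $k$ rows and $k$ columns,*
$$\sum_{i,j}\xi_{ij}|\Delta_{ij}|\le C_1\sqrt{k\log(en/k)}\,\|\Delta\|_*.$$

*c. Under (4), every matrix of rank at most $5r$ has at most $C_2\gamma^{-2}r\log^2n$ deceptive rows.*

Lemmas 2–4 concern one round for rows, so $|J|\le|I|$. They assume (2), (4) and the event of Lemma 1. They also assume that the set $F$ of wrongly accepted columns satisfies

$$|F|\le\gamma^2m/16. \tag{7}$$

### 4.2. Estimating Rows at Their Own Scales

Both terms in (5) are homogeneous of degree one, so the program does not need to know the scale of a row. The rows interact only through $\Sigma_t$, on which each has bounded influence. Put $\delta=1/100$.

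**Lemma 2 (Relative Accuracy).** *For every $W$ of dimension at most $4r$, all but a $\delta^2$ fraction of the pairs $(i,t)$ in Algorithm 2 satisfy*
$$\|\hat\ell_{i,t}-\ell_i\|\le\delta\,\mathrm{dist}(\ell_i,W)+\varepsilon.$$

### 4.3. From Relative Accuracy to Exact Rows

The exceptional rows in Lemma 2 can change at every call, so we cannot afford to discard them. Step 3 keeps them. The map $\mathrm{Id}-P/2$ never lengthens a vector and nearly halves $M\ell_i$ for most $i$. A determinant bound limits the cost of renormalizing $M$.

**Lemma 3 (Progress).** *For more than half of the indices $i\in I$, the true row $\ell_i$ is among the rounded estimates and passes the test in step 5.*

### 4.4. Proving Validity of the Output

A wrong row can pass the test, but few do.

**Lemma 4 (Few False Acceptances).** *A round accepts at most $C_2\gamma^{-2}r\log^2n$ wrong rows.*

*Proof of Theorem 1.* Work on the event of Lemma 1. We show by induction that (7) holds for both the wrongly accepted rows and the wrongly accepted columns. While it holds, Lemma 3 shows that each round more than halves its active set. Each side therefore has at most $1+\log_2n$ rounds. By Lemma 4, it collects at most $C\gamma^{-2}r\log^3n$ wrong lines. By (4), this is at most $\gamma^2m/16$, which closes the induction.

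Suppose the loop ends with $I$ empty; the other case is symmetric. Let $F'$ be the set of wrongly accepted rows. Each column of the stacked matrix differs from the true column only on $F'$. Moving away from the true column by a nonzero $v\in\mathcal X$ raises the $\ell_1$ distance by at least $\|v\|_1-2\|v_{F'}\|_1$. By (3), this is at least $\|v\|_1/2>0$. So the output is $L_0$. The running time is checked in Section 7.5. □

### 4.5. Discussions

PCPF compares the signal with noise of spectral size $\sqrt n$, even when the signal occupies a small block. Our algorithm penalizes only the unresolved coordinates. When $k$ rows and columns remain, the noise has size $\sqrt{k\log n}$, while the spread $m$ is unchanged. Thus the same rank condition lets us halve the block again and again.

The condition $m\gtrsim\sqrt{n\log n}$ is used only in Lemma 4. It makes the extra disagreements of a wrong row larger than the natural fluctuation of $|\Omega_i|$.

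## 5. Lower Bounds

The first result applies to all features of a given dimension.

**Theorem 3 (Limits on the Rank).** *Let $\rho>0$, and let $\mathcal X,\mathcal Y$ have codimension at most $q$, where $q\ge1$.*

*a. Suppose $4q/\rho<r\le n$. With probability at least $1-e^{-\rho r^2/8}$, some $R$ has two different decompositions into a feasible matrix of rank at most $r$ and a matrix with support $\Omega$.*

*b. Suppose $q\le\rho n/32$. With probability at least $1-e^{-\rho n^2/8}$, for every $\lambda\ge0$, program (1) fails on some feasible $L_0$ of rank at most $1+16q^2/(\rho n)$ and some $S_0$ with support $\Omega$.*

Next we consider the scale $\sqrt n$. Fix $\rho,\alpha\in(0,1/2)$, and let $q$ be the largest even integer at most $n^{1/2-\alpha}$. The features are the kernels of $A,A'\in\{\pm1\}^{q\times n}$. We compare two distributions.

- Under $\mathbb Q$, the matrices $A,A'$ are independent and uniform, and $L_0=0$.
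- Under $\mathbb P$, draw independent uniform $q$-subsets $H,H'$ of $[n]$ and set $L_0=\mathbf 1_H\mathbf 1_{H'}^\top$. Draw $A,A'$ uniformly subject to $A\mathbf 1_H=A'\mathbf 1_{H'}=0$.

In both cases, $R$ is obtained by flipping the binary entries of $L_0$ on $\Omega$.

**Theorem 4 (Low-Degree Barrier).** *Under both distributions, the features obey (2) with $m=\lfloor cq/\log n\rfloor$, with probability $1-o(1)$. Yet for $D=o(\log^2n)$, uniformly over polynomials $f(A,A',R)$ of degree at most $D$,*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

An algorithm that recovers $L_0$ would distinguish the two distributions. Bounds of this kind are standard evidence of computational hardness (Kunisky et al., 2019). They are not a lower bound against all algorithms.

## 6. Conclusions

For randomly located errors, spread features can replace the incoherence of the unknown matrix. Generic features that exclude $q\ge\sqrt n\,\mathrm{polylog}\,n$ dimensions allow efficient recovery up to rank $q/\mathrm{polylog}\,n$, and no method can pass rank $O(q)$.

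Our main theorem assumes exact feasibility, no dense noise, and a known uniform corruption rate. Its running time is a large polynomial. It remains open whether (2) can be weakened to the condition that nonzero feature vectors have at least $m$ nonzero coordinates.

## 7. Appendix

### 7.1. Proof of Lemma 1

*Proof of 1a.* By Hoeffding's inequality, each of the $2n$ lines fails with probability at most $2n^{-4}$. □

*Proof of 1b.* Fix $k$ rows and $k$ columns. Let $\Phi$ be the supremum of $\sum\xi_{ij}|\Delta_{ij}|$ over matrices on this block with $\|\Delta\|_*\le1$. By symmetrization and the contraction principle, $\mathbb E\Phi$ is at most twice the expected operator norm of a $k\times k$ random sign matrix. Hence $\mathbb E\Phi\le C\sqrt k$.

Since $\|\Delta\|_F\le1$, the function $\Phi$ is convex and $1$-Lipschitz in the independent indicators. Any such function of $[0,1]$-valued variables satisfies $\Pr(\Phi>\mathbb E\Phi+s)\le e^{-s^2/2}$ (Boucheron et al., 2013, Theorem 6.10).

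Take $s^2=12k\log(en/k)$. There are at most $(en/k)^{2k}$ blocks, so this $k$ fails with probability at most $(en/k)^{-4k}\le n^{-4}$. Sum over $k$. □

*Proof of 1c.* Put $t=\lceil C\gamma^{-2}r\log n\rceil$. Suppose a matrix of rank at most $5r$ has at least $t(1+\log_2n)$ deceptive rows. Then, for some $s\in\{m,2m,4m,\dots\}$, there are $t$ deceptive rows with support sizes in $[s,2s)$. We count the possible supports of these $t$ rows.

There are at most $n^t$ choices of row indices. Take a basis from among the $t$ rows and pad it with zero rows. This writes the submatrix as $E_1E_2$, where $E_1$ is $t\times5r$ and each of the $5r$ rows of $E_2$ has fewer than $2s$ nonzero entries. The support of $E_2$ has at most $(n+1)^{10rs}$ choices.

Once that support is fixed, the entries of $E_1E_2$ are at most $n^2$ polynomials of degree at most two in $v\le5r(t+2s)$ variables. Rónyai et al. (2001) show that $N$ polynomials of degree at most $b$ in $v$ variables have at most $\binom{Nb+v}{v}$ zero patterns. Here this is at most $(2n^2+1)^v$. The total number of supports is therefore at most

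$$\exp\big(C'r(t+s)\log n\big).$$

A fixed support has at least $ts$ positions. By Hoeffding's inequality, at least a $\rho+\gamma/4$ fraction of it lies in $\Omega$ with probability at most $e^{-\gamma^2ts/8}$. By the choice of $t$ and by (4), both $t$ and $s$ exceed $32C'\gamma^{-2}r\log n$. The union bound is then at most $e^{-\gamma^2ts/16}\le n^{-4}$. Sum over $s$. □

### 7.2. Proof of Lemma 2

Put $k=|I|$ and $x_i=K\ell_i$, so that $\|x_i\|\le\mathrm{dist}(\ell_i,W)$. Let $\Pi$ project onto the span of the $x_i$, which has dimension at most $r$.

**The dual vectors are small on this span.** We use the regret argument of Zinkevich (2003). The constraint on $z_{i,t}$ gives $\langle G_t,\Sigma_t\rangle\le1$. Hence $\langle G_t,\Gamma_t\rangle\le1$ and $\|G_t\|_F\le\operatorname{tr}G_t\le n$. Take $\Gamma=\Pi/r$. Projection onto a convex set is nonexpansive, so

$$\|\Gamma_{t+1}-\Gamma\|_F^2\le\|\Gamma_t-\Gamma\|_F^2-2n^{-2}\langle G_t,\Gamma-\Gamma_t\rangle+n^{-2}.$$

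Sum over the $n^2$ steps and use $\|\Gamma\|_F\le1$. The average of $\langle G_t,\Gamma\rangle$ is then at most $2$. Writing $a_t=\sum_i\|\Pi z_{i,t}\|^2$, we obtain

$$\frac1{n^2}\sum_ta_t\le2r\theta^2k. \tag{8}$$

**An inequality for one row.** Fix $t$, and drop it from $\hat\ell_{i,t}$, $z_{i,t}$ and $\Sigma_t$. Put

$$\Delta_i=\hat\ell_i-\ell_i\in\mathcal Y,\qquad b_i=\Sigma^{-1/2}K\hat\ell_i,\qquad N_i=\sum_{j\in J}\xi_{ij}|\Delta_{ij}|.$$

The vector $y_i-\ell_i$ is supported on $(\Omega_i\cap J)\cup F$. The $\ell_1$ mass of $\Delta_i$ on $\Omega_i\cap J$ is at most $\rho\|\Delta_i\|_1+N_i$. By (3) and (7), its mass on $F$ is at most $\gamma\|\Delta_i\|_1/4$. Therefore

$$\|y_i-\hat\ell_i\|_1-\|y_i-\ell_i\|_1\ge\frac\gamma2\|\Delta_i\|_1-2N_i.$$

Combining this with (2), and with (6) at $\ell=\ell_i$, gives

$$\nu_i:=\frac{\gamma\sqrt m}2\|\Delta_i\|+\theta\|b_i\|\ \le\ \langle z_i,x_i\rangle+2N_i+\varepsilon. \tag{9}$$

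**Counting the bad rows.** Let $\mathcal B_t$ be the set of $i$ with $\|\Delta_i\|>\delta\|x_i\|+\varepsilon$, and let $h=|\mathcal B_t|$. By (4), $\gamma\sqrt m\ge4$, so $\nu_i\ge2\varepsilon$ on $\mathcal B_t$. Dividing (9) by $\nu_i$ and summing gives

$$\frac h2\le\sum_{i\in\mathcal B_t}\frac{\langle z_i,x_i\rangle}{\nu_i}+2\sum_{i\in\mathcal B_t}\frac{N_i}{\nu_i}. \tag{10}$$

Put $\beta=2/(\delta\gamma\sqrt m)$. On $\mathcal B_t$, both $\|x_i\|/\nu_i$ and $\|\Delta_i\|/\nu_i$ are at most $\beta$. So the first sum in (10) is at most $\beta\sqrt{ha_t}$.

For the second sum, let $E$ be the matrix with rows $(\Delta_i)_J/\nu_i$ for $i\in\mathcal B_t$. Write $P_{W_J}$ for the projection onto $W_J$. Then

$$(\Delta_i)_J=\big(P_{W_J}(\Delta_i)_J-x_i\big)+\Sigma^{1/2}b_i.$$

After division by $\nu_i$, the first terms form a matrix of rank at most $5r$ and Frobenius norm at most $2\beta\sqrt h$. The second terms form the product of a matrix of Frobenius norm at most $\sqrt h/\theta$ with $\Sigma^{1/2}$. Since $\operatorname{tr}\Sigma\le2$,

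$$\|E\|_*\le2\beta\sqrt{5rh}+\sqrt{2h}/\theta.$$

Because $|J|\le k$, Lemma 1b bounds $\sum_{i\in\mathcal B_t}N_i/\nu_i$ by $C_1\sqrt{k\log(en)}\,\|E\|_*$. If $h>0$, substitute these bounds into (10), divide by $\sqrt h$ and square. This gives

$$|\mathcal B_t|\le C\left(\frac{a_t+kr\log n}{\gamma^2m}+\frac{k\log n}{\theta^2}\right).$$

By (8), the fraction of bad pairs is at most

$$C\left(\frac{r(\theta^2+\log n)}{\gamma^2m}+\frac{\log n}{\theta^2}\right).$$

Choose the constant in $\theta$ large, and then the constant in (4) small. The fraction is then at most $\delta^2$. □

### 7.3. Proof of Lemma 3

Throughout step 3, the singular values of $M$ lie in $[2^{-T},1]$, and those belonging to $W^\perp$ equal one. Hence

$$\mathrm{dist}(v,W)\le\|Mv\|\le\|v\|\qquad\text{for all }v. \tag{11}$$

**One iteration.** Put $u_i=M\ell_i/\|M\ell_i\|$, with $u_i=0$ if $\ell_i=0$. Consider a pair $(i,t)$ that satisfies the bound of Lemma 2.

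If $\ell_i=0$, then $\hat u_{i,t}=0$. Otherwise $\delta\|M\ell_i\|\ge\delta2^{-T-B}\ge\varepsilon$, so (11) gives $\|M\hat\ell_{i,t}-M\ell_i\|\le2\delta\|M\ell_i\|$. This implies $\|M\hat\ell_{i,t}\|>\varepsilon$ and $\|\hat u_{i,t}-u_i\|\le4\delta$.

For the other pairs the distance is at most $2$. So the average of $\|\hat u_{i,t}-u_i\|^2$ is at most $20\delta^2$.

The $u_i$ lie in a space of dimension at most $r$, and $P$ is the best rank $r$ projection for the $\hat u_{i,t}$. Thus the average of $\|(\mathrm{Id}-P)\hat u_{i,t}\|^2$ is at most $20\delta^2$. By the triangle inequality, the numbers $w_i=\|(\mathrm{Id}-P)u_i\|^2$ have average at most $80\delta^2$.

Let $M^+$ be the updated matrix and put $\sigma=\sigma_{4r+1}$. Then

$$\|M^+\ell_i\|\le\frac{\|(\mathrm{Id}-P/2)M\ell_i\|}{\sigma}=\frac{\sqrt{1+3w_i}}{2\sigma}\|M\ell_i\|\le\frac{2^{-1+3w_i}}{\sigma}\|M\ell_i\|. \tag{12}$$

**The cost of renormalizing.** Multiplying by $\mathrm{Id}-P/2$ scales the determinant by $2^{-r}$. The renormalization divides the smallest $4r$ singular values by $\sigma$ and does not decrease the others. Hence

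$$|\det M^+|\ge2^{-r}\sigma^{-4r}|\det M|.$$

The determinant starts at one and never exceeds one in absolute value. So the product of the $T$ factors $1/\sigma$ is at most $2^{T/4}$.

**All iterations.** Sum $3w_i$ over the $T$ iterations. The average of this sum over $i$ is at most $240\delta^2T$. By Markov's inequality, the sum exceeds $T/4$ for less than a tenth of the rows. For every other row, (11) and (12) give

$$\mathrm{dist}(\ell_i,W)\le2^{-T/2}\|\ell_i\|\le2^{-T/4}$$

at the end of step 3.

In step 4, all but a $\delta^2$ fraction of the rows have at least one estimate that satisfies Lemma 2. So more than half of the rows obey the last display and have an estimate within $2^{-T/4}$ of $\ell_i$. Distinct $B$-bit rationals differ by at least $2^{-2B}$, so rounding this estimate returns $\ell_i$. Finally, $\ell_i$ lies in $\mathcal Y$, and Lemma 1a bounds its number of disagreements with $R$. □

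### 7.4. Proof of Lemma 4

The rows accepted in one round have rank at most $4r$. To see this, suppose that $4r+1$ of them are independent. They then have a nonzero maximal minor, which has absolute value at least $2^{-Bn^2}$. The product of their singular values is at least as large.

However, these rows lie within $2^{-T/4}$ of a $4r$-dimensional space. Their smallest singular value is at most $\sqrt n\,2^{-T/4}$, and the others are at most $n2^B$. The product is therefore at most $\sqrt n\,2^{-4Bn^2}(n2^B)^n<2^{-Bn^2}$, a contradiction.

It follows that the differences $\ell'-\ell_i$ between accepted and true rows form a matrix of rank at most $5r$. Consider a nonzero difference, with support $D$. It lies in $\mathcal Y$, so $|D|\ge m$.

The row $\ell'$ disagrees with $R$ on $D\setminus\Omega_i$. Since all errors are nonzero, it also disagrees with $R$ on $\Omega_i\setminus D$. The test in step 5, Lemma 1a and (4) now give

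$$|D\setminus\Omega_i|-|D\cap\Omega_i|\le2\sqrt{2n\log n}\le\gamma|D|/2.$$

Equivalently, $|D\cap\Omega_i|\ge(\rho+\gamma/4)|D|$. Every nonzero difference is therefore deceptive, and Lemma 1c applies. □

### 7.5. Running Time

There are $O(\log n)$ rounds. Each solves at most $(T+1)n^3$ programs of the form (5) and computes polynomially many spectral decompositions.

Program (5) minimizes a Lipschitz convex function over a rational subspace, and its minimizers obey $\|\ell\|_1\le2\|y_i\|_1$. Its dual maximizes $\langle u,y_i\rangle$ subject to

$$\|u\|_\infty\le1,\qquad z^\top\Sigma_tz\le\theta^2,\qquad u-K^\top z\in\mathcal Y^\perp.$$

This is a bounded set that contains a ball about the origin within a rational subspace. The ellipsoid method therefore gives rational feasible points with gap $\varepsilon$ in polynomial time. The rounding in step 4 uses continued fractions, and the last step is a linear program.

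We described the spectral decompositions as exact, but polynomial precision suffices. Replace each by an exact decomposition of a matrix within $\varepsilon$, with rational orthogonal factors of polynomial bit length. Such factors can be written as products of rational Householder reflections.

This changes the right side of (8) and the average of the $w_i$ by $\varepsilon\,\mathrm{poly}(n)$. The matrix $(\mathrm{Id}-P/2)M$ has singular values at least $2^{-T-1}$. Its singular values and the norms in (12) therefore change by factors $1\pm O(2^{-T})$. Over all $T$ iterations these factors multiply to $1+o(1)$, which the slack in the proof of Lemma 3 absorbs. □

### 7.6. Proof of Theorem 2

Let $\Delta\neq0$ be feasible, with rows $\Delta_i$. Apply (2) to the rows, then Minkowski's inequality, then (2) to the columns. As in Indyk & Szarek (2010), this gives

$$\|\Delta\|_1\ge\sqrt m\sum_i\|\Delta_i\|\ge\sqrt m\Big(\sum_j\Big(\sum_i|\Delta_{ij}|\Big)^2\Big)^{1/2}\ge m\|\Delta\|_F.$$

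By Lemma 1b with $k=n$,

$$\|S_0-\Delta\|_1-\|S_0\|_1\ge\gamma\|\Delta\|_1-2C_1\sqrt n\,\|\Delta\|_*.$$

Let $\Delta^\perp$ be the part of $\Delta$ orthogonal to both singular spaces of $L_0$. Then $\|L_0+\Delta^\perp\|_*=\|L_0\|_*+\|\Delta^\perp\|_*$, and $\Delta-\Delta^\perp$ has rank at most $2r$. Hence

$$\|L_0+\Delta\|_*-\|L_0\|_*\ge\|\Delta\|_*-2\|\Delta-\Delta^\perp\|_*\ge\|\Delta\|_*-2\sqrt{2r}\,\|\Delta\|_F.$$

Take $\lambda=1/(2C_1\sqrt n)$. Moving from $L_0$ to $L_0+\Delta$ raises the objective by at least $(\lambda\gamma m-2\sqrt{2r})\|\Delta\|_F$. This is positive when $r<\gamma^2m^2/(32C_1^2n)$. □

### 7.7. Proof of Theorem 3

*Proof of 3a.* Fix an $r\times r$ block. By the Chernoff bound, with the stated probability it contains at least $\rho r^2/2$ positions of $\Omega$. Feasibility imposes at most $2qr<\rho r^2/2$ linear conditions on matrices supported on those positions. So some nonzero feasible $\Delta$ is supported there, and its rank is at most $r$.

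Let $S$ equal $1+\max_{ij}|\Delta_{ij}|$ on $\Omega$ and zero elsewhere. Then $0+S$ and $\Delta+(S-\Delta)$ are the two decompositions. □

*Proof of 3b.* With the stated probability, $|\Omega|\ge\rho n^2/2$.

Suppose first that $\lambda>2/\sqrt{\rho n}$. The feasible matrices supported in $\Omega$ form a space of dimension at least $|\Omega|-2qn\ge\rho n^2/4$. Let $\Delta$ be a vertex of its intersection with $[-1,1]^{n\times n}$. At least $\rho n^2/4$ entries of $\Delta$ equal $\pm1$, so

$$\|\Delta\|_*\le\sqrt n\,\|\Delta\|_F\le\sqrt{n\|\Delta\|_1}\le\frac{2\|\Delta\|_1}{\sqrt{\rho n}}<\lambda\|\Delta\|_1.$$

Take $L_0=0$. Let $S_0$ be a sign matrix on $\Omega$ that agrees with the sign of $\Delta$ wherever $\Delta\ne0$. Then $\|S_0-\Delta\|_1=\|S_0\|_1-\|\Delta\|_1$, so $\Delta$ has a smaller objective than $L_0$.

Suppose next that $\lambda\le2/\sqrt{\rho n}$. Put $r=1+\lfloor16q^2/(\rho n)\rfloor$, which is at most $q$. Each feature space contains $r$ orthonormal vectors supported on the first $2q$ coordinates. Use them as the columns of $U$ and $V$, and take $L_0=UV^\top$. Then

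$$\lambda\|L_0\|_1\le2\lambda q\sqrt r<r=\|L_0\|_*.$$

For every $S_0$, the zero matrix therefore has a smaller objective than $L_0$. □

### 7.8. Random Features Are Spread

**Lemma 5.** *Let $A\in\{\pm1\}^{q\times n}$ be uniform, where $q\le n$. Alternatively, let $q$ be even and let $A$ be uniform subject to $A\mathbf 1_H=0$ for a fixed $q$-set $H$. In both cases, $\ker A$ is $m$-spread for $m=\lfloor cq/\log(en/q)\rfloor$, with probability at least $1-e^{-cq}$.*

*Proof.* We may assume $m\ge1$. Let $\mathcal V=\{v:\|v\|=1,\ \|v\|_1\le\sqrt m\}$, and let $a_1,\dots,a_q$ be the rows of $A$. We must show that $\ker A$ misses $\mathcal V$.

In both cases, a row $a$ satisfies $\mathbb Ee^{\langle a,v\rangle}\le e^{\|v\|^2}$ for all $v$. In the second case this follows by matching the elements of $H$ at random and giving each pair opposite random signs. For $v\in\mathcal V$, we also have

$$\mathbb E\langle a,v\rangle^2\ge1-\|v\|_1^2/q\ge1/2.$$

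By the Paley–Zygmund inequality, $\Pr(|\langle a,v\rangle|\ge1/2)\ge c_1$ on $\mathcal V$, for a universal $c_1>0$.

Put $g=q^{-1/2}\sum_i\eta_ia_i$ with independent random signs $\eta_i$. Mendelson's small-ball inequality (Tropp, 2015, Proposition 5.1) states that, with probability at least $1-e^{-s^2/2}$,

$$\inf_{v\in\mathcal V}\|Av\|\ge\frac{c_1\sqrt q-s}{4}-2\,\mathbb E\sup_{v\in\mathcal V}\langle g,v\rangle.$$

The supremum is at most twice the norm of the $m$ largest coordinates of $g$. The coordinates of $g$ are subgaussian, so the expectation is at most $C\sqrt{m\log(en/m)}$. For $s=c_1\sqrt q/2$ and small $c$, the right side is positive. □

### 7.9. Proof of Theorem 4

The spread condition follows from Lemma 5.

Under $\mathbb Q$, the multilinear monomials in the entries of $A$, $A'$ and $(R_{ij}-\rho)/\sqrt{\rho(1-\rho)}$ form an orthonormal basis. Let $\Lambda$ be the sum of their squared $\mathbb P$-expectations over degrees at most $D$. By Cauchy–Schwarz, it suffices to show that $\Lambda=1+o(1)$.

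For a uniform balanced sign vector on $q$ coordinates, odd monomials have mean zero. A monomial of degree $2j$ has mean of absolute value

$$\beta_j=\prod_{i=1}^j\frac{2i-1}{q-2i+1}\le(4j/q)^j.$$

The inequality holds factor by factor for $j\le q/4$, and follows from $\beta_j\le1$ otherwise.

Take two independent copies of $(H,H')$. Let $a$ and $b$ be the sizes of the overlaps of their row sets and of their column sets. Put $\chi=\gamma^2/(\rho(1-\rho))$. Expanding each squared expectation over the two copies shows that $\Lambda$ is the expected sum of the coefficients of degree at most $D$ in

$$\Psi(t)=(1+\chi t)^{ab}\,g_a(t)^q\,g_b(t)^q,$$

where

$$g_a(t)=\sum_j\binom a{2j}\beta_j^2t^{2j}\le\sum_{j\ge0}(2eat/q)^{2j}.$$

Let $h=\max(a,b)$. If $h=0$, the sum of the coefficients is one. Otherwise take $t=\min(1,\sqrt D/h)$. All coefficients are nonnegative, so their sum up to degree $D$ is at most $t^{-D}\Psi(t)$. We have

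$$t^{-D}\le e^{h\sqrt D},\qquad(1+\chi t)^{ab}\le e^{\chi h\sqrt D},\qquad g_a(t)^qg_b(t)^q\le e^{CD/q}\le2$$

for large $n$. Also $\Pr(h=j)\le2(q^2/n)^j\le2n^{-2\alpha j}$. Therefore

$$\Lambda\le1+4\sum_{j\ge1}\Big(n^{-2\alpha}e^{(1+\chi)\sqrt D}\Big)^j=1+o(1),$$

since $\sqrt D=o(\log n)$. □
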